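# Dimension Limits for Factor-Adjusted Median Tests in High-Dimensional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Huang and Feng (2026) test the mean of a $p$-dimensional time series with strong latent dynamic factors. They detect signals with $\|\mu\|^2\gg\sqrt p/n$ when $p=O(n^\kappa)$, $\kappa<2$, and leave robust extensions for future work. We determine when this rate survives if location means the coordinatewise median. The errors are independent and possibly asymmetric, with bounded second moments and $\beta$-Hölder densities positive at zero. The location has bounded entries and is orthogonal to the loadings, and $p=n^{\kappa+o(1)}$. The rate is attained if $2/(2\beta+1)<\kappa<\kappa_+$. Every test misses it by a power of $n$ if $\kappa$ is below the first limit or above both. When the factors may be discrete, $\kappa_+=2\beta$, so the exponent 2 cannot be improved for Lipschitz densities. For $r$ factors satisfying a density condition, such as Gaussian autoregressions, $\kappa_+=6\beta+4$ if $r=1$ and $\kappa_+=2(\beta r+1)/(r-1)$ if $r\ge2$. The lower bounds use only nearly Gaussian errors.

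**Highlights**

- With latent factors, the usual detection rate for medians fails both when the dimension grows too fast and when it grows too slowly.
- For continuous factors, the upper limit depends on the number of factors.
- A multiscale sign test matches both limits, apart from the endpoints.

## 1. Introduction

Quadratic statistics detect a high-dimensional mean once $\|\mu\|^2$ is of larger order than $\sqrt p/n$ (Bai and Saranadasa, 1996; Chen and Qin, 2010). For standard Gaussian noise this order is optimal (Baraud, 2002). Wang, Huang and Feng (2026), henceforth WHF, obtain the same rate under strong common serial dependence. They estimate the dynamic loading space by the method of Lam and Yao (2012) and project it out. With strong factors and sub-Gaussian errors, their theory covers every growth exponent $0<\kappa<2$. They propose robust versions for heavy-tailed errors as a next step.

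Robust location tests have followed two routes. One keeps the mean as the target, as in the factor-adjusted Huber procedure of Fan et al. (2019). The other uses signs, usually under elliptical symmetry; see Wang, Peng and Li (2015) and Zhao, Feng and Wang (2026). Without symmetry, coordinatewise signs target the coordinatewise median. If there are no factors, they attain the rate $\sqrt p/n$ in every dimension. It is therefore natural to try to combine signs with factor adjustment.

This combination raises an incidental parameter problem (Neyman and Scott, 1948), since each coordinate has its own loading and each date its own factor value. Several papers are close to ours. Chen, Dolado and Gonzalo (2021) estimate quantile factor models at the rate $\min(n,p)^{-1/2}$, and Liu (2026) proves a minimax lower bound for the common component. Galvao, Gu and Volgushev (2020), Chiang and Wu (2026), and Arellano, Higgins and Weidner (2026) study the bias of common-slope estimators in fixed-effects quantile regression. In the last two papers, the leading bias vanishes when the errors are independent of the regressors. These results concern estimation. Ours concerns all tests of a dense location vector, and the obstruction appears even though the errors are independent of the factors.

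We make three contributions for the strong-factor model with independent errors and Hölder densities. First, we prove three lower bounds. One comes from the unknown factor values and applies in low dimension. The other two come from the unknown loadings, with discrete and continuous factors respectively, and apply in high dimension. Second, assuming two error moments, we construct a test that attains the WHF rate between these limits. It exploits the few dates at which all factors are close to zero. Third, we find the exact exponent of the minimax separation for every $\kappa$ when discrete factors are allowed. None of these results contradicts the theorems of WHF for means.

Several devices in the proofs are borrowed. Oscillating perturbations are standard in deconvolution (Carroll and Hall, 1988; Fan, 1991; for quantiles, Dattner, Reiß and Trabs, 2016). Lemma A.2 uses the near-uniformity of a Gaussian variable modulo a fine lattice, as in Micciancio and Regev (2007). Perturbing two components with a shared random sign follows Robins et al. (2009). Taylor corrections built from independent estimates appear in Koltchinskii and Li (2023). Our use of dates with small factors resembles the use of near-stayers by Graham and Powell (2012).

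Section 2 gives the model and Section 3 the test. Section 4 states the results, Section 5 illustrates them, and Section 6 concludes. The proofs are in the Appendix.

## 2. Model

We observe

$$Y_t=\mu+Bf_t+\varepsilon_t\in\mathbb R^p,\qquad t=1,\dots,n,$$

where $B$ has rows $b_i^\top$, the factor $f_t\in\mathbb R^r$ is latent, and $r\ge1$ is fixed. We scale $B^\top B$ to be of order $p$, which corresponds to the case $\delta=0$ of WHF. We keep their convention $B^\top\mu=0$. The essential change is that **each $\varepsilon_{ti}$ has median zero**, while its mean need not vanish.

The null hypothesis is $\mu=0$. For a class $\mathcal C$ of models, the minimax risk at squared separation $a$ is

$$\mathcal R_n(a;\mathcal C)=\inf_\varphi\Big\{\sup_{\mathcal C:\ \mu=0}\mathbb E\varphi+\sup_{\mathcal C:\ \|\mu\|^2\ge a}\mathbb E(1-\varphi)\Big\},$$

where $\varphi$ ranges over randomized tests. If $\mathcal R_n\to1$, no test does asymptotically better than guessing.

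Throughout, $\log p/\log n\to\kappa\in(0,\infty)$. The error densities have smoothness $\beta>0$, and $s=1+\beta$. Norms are Euclidean or spectral unless marked, and $\operatorname{av}$ denotes an average. The constants $c,C>0$ do not depend on $n$ or on the model in the class.

## 3. Methodology

The test works at a resolution $n^{-\tau}$. Take $\gamma=\tau/k_*$ for an integer $k_*$, such that $\tau+3\gamma<\kappa/2$ and one of the following holds:

$$\tau+3\gamma\le\tfrac12;\tag{1}$$

$$(r-1)\tau+(3r+2)\gamma\le\tfrac r2\quad\text{and}\quad r\tau+(3r+1)\gamma\le1+\tfrac r2.\tag{2}$$

Option (2) is used only for continuous factors. Fix an odd integer $L>(1+\kappa)/\gamma$.

Draw disjoint uniformly random sets of coordinates $J_0,\dots,J_{2L}$, each of size $p'=\lceil p/\log n\rceil$. Let $I$ contain the remaining coordinates. Divide time into a fixed number of intervals of length of order $n$, and reserve two of them, $T_0$ and $T_*$. We shall evaluate a vector $S(x)\in\mathbb R^I$ at a fixed number of points $x\in\mathbb R^r$. Each evaluation uses its own fresh intervals $T_1,\dots,T_{2L},E$.

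*Linear estimates.* Compute the centered sample autocovariances $\widehat\Gamma(k)$ on $T_0$. Let $\widehat A$ contain the leading $r$ orthonormal eigenvectors of $\sum_{k=1}^{k_0}\widehat\Gamma(k)\widehat\Gamma(k)^\top$, and let $v_j^\top$ be row $j$ of $\sqrt p\,\widehat A$. For $l\in\{*,1,\dots,2L\}$ put

$$z_t=\operatorname*{av}_{j\in J_0}v_jY_{tj},\qquad \widehat b_i^{\,l}=\operatorname*{av}_{t\in T_l}(z_t-\bar z_l)Y_{ti},\qquad Y_j^*(x)=\operatorname*{av}_{t\in T_*}Y_{tj}+x^\top\widehat b_j^{\,*},$$

where $\bar z_l$ is the average over $T_l$. For $1\le l\le2L$, $t\in E$ and $i\in I$, define

$$\widehat M_l=\operatorname*{av}_{j\in J_l}v_j\widehat b_j^{\,l\top},\qquad \widehat f_t^{\,l}=\widehat M_l^{-1}\operatorname*{av}_{j\in J_l}v_j\{Y_{tj}-Y_j^*(x)\},\qquad \widehat\chi_{ti}^{\,l}=\widehat b_i^{\,l\top}\widehat f_t^{\,l}.$$

The inverse of a singular matrix is set to zero. The $\widehat\chi_{ti}^{\,l}$ estimate the common component, with $x$ fixing the origin of the factor. Let $\widetilde\chi_{ti}$ be their median over $L<l\le2L$.

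*Multiscale signs.* Let $\mathcal K$ be a smooth kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Set $\psi_h(y)=\int\operatorname{sign}(y-hu)\mathcal K(u)\,du$ and

$$W_{ti}(h)=\sum_{j=0}^L\frac1{j!}\,\psi_h^{(j)}(Y_{ti}-\widetilde\chi_{ti})\prod_{l=1}^j(\widetilde\chi_{ti}-\widehat\chi_{ti}^{\,l}).$$

For $0\le k\le k_*$ let $h_k=n^{-k\gamma}$ and $\delta_k=n^{1/2-3\gamma}h_k$. If $\delta_k\ge1$, put $E_k=E$; this includes $k=0$. Otherwise, let $E_k$ consist of the $\lceil n^{1-\gamma}\delta_k^r\rceil$ dates in $E$ with the smallest values of $\max_{i\in I}|\widetilde\chi_{ti}|$. Define

$$S_i(x)=\operatorname*{av}_{t\in E_0}W_{ti}(h_0)+\sum_{k=1}^{k_*}\operatorname*{av}_{t\in E_k}\{W_{ti}(h_k)-W_{ti}(h_{k-1})\}.\tag{3}$$

*The sum statistic.* Put $\widehat D(x)=p^{-1}\sum_{i\in I}v_iS_i(x)$ and $\varpi=n^{-\min(1/4,\tau/2)}$. Let $\widehat{\mathcal J}$ be the forward-difference Jacobian of $\widehat D$ at zero, with step $\varpi$. Starting from zero, replace $x$ by the projection of $x-\widehat{\mathcal J}^{-1}\widehat D(x)$ onto the ball $\|x\|\le\varpi$. Do this a fixed number $k_1$ of times, where $\varpi^{k_1\min(\beta,1)}\le n^{-s\tau}$, and call the result $\widehat x$. Two further evaluations give

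$$T_{\rm med}=S^{(1)}(\widehat x)^\top S^{(2)}(\widehat x).$$

## 4. Theoretical results

Fix $k_0\ge1$ and a constant $K$ that is sufficiently large in terms of $r$ and $\beta$.

**Assumption 4.1 (Strong dynamic factors).** We have $\max_i\|b_i\|\le K$, $B^\top B\succeq(p/K)I_r$, $B^\top\mu=0$ and $\|\mu\|_\infty\le K$. The factor is centered and weakly stationary, with sub-Gaussian norm at most $K$ and strong-mixing coefficients $\alpha_f(k)\le Ke^{-k/K}$. With $\Sigma_f(k)=\operatorname{Cov}(f_{t+k},f_t)$, the $r$th singular value of $(\Sigma_f(1),\dots,\Sigma_f(k_0))$ is at least $1/K$.

**Assumption 4.2 (Median-centered errors).** The $\varepsilon_{ti}$ are mutually independent and independent of the factor process. The variable $\varepsilon_{ti}$ has density $g_i$ and median zero, with $\mathbb E\varepsilon_{ti}^2\le K$ and $g_i(0)\ge1/K$. For $\ell=\lceil\beta\rceil-1$, the derivatives of $g_i$ of orders $0,\dots,\ell$ are bounded by $K$, and $|g_i^{(\ell)}(x)-g_i^{(\ell)}(y)|\le K|x-y|^{\beta-\ell}$.

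**Assumption 4.3 (Continuous factors).** For each $t$, the conditional density of $f_t$ given the other $n-1$ factor values is at most $K$. The marginal density of $f_t$ is at least $1/K$ on the ball $\|x\|\le1/K$.

*Comment.* Assumption 4.3 holds for independent stationary Gaussian AR(1) factors, the type used in the simulations of WHF. Independence across coordinates is stronger than what WHF assume. It restricts our upper bound, whereas the lower bounds pass to every larger class.

Let $\mathcal P$ be the class given by Assumptions 4.1 and 4.2, and let $\mathcal P_c$ be the subclass that also satisfies Assumption 4.3. Define

$$\theta=\begin{cases}1/2&\text{for }\mathcal P,\\ 3/2&\text{for }\mathcal P_c,\ r=1,\\ r/(2r-2)&\text{for }\mathcal P_c,\ r\ge2,\end{cases}\qquad \kappa_-=\frac2{2\beta+1},\qquad \kappa_+=4s\theta-2.$$

Finally put $\tau_0=(2+\kappa)/(4s)$, so that

$$pn^{-2s\tau}=n^{2s(\tau_0-\tau)+o(1)}\,\frac{\sqrt p}n.\tag{4}$$

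**Theorem 4.1 (Lower bounds).** *In each of the following cases, $\mathcal R_n(c\,pn^{-2s\tau};\mathcal C)\to1$ for some $c>0$.*

*(a) $\mathcal C=\mathcal P_c$ and $\tau>\kappa/2$. The bound holds even if $B$ is known. The risk also tends to one against an alternative with only two nonzero coordinates, each of order $n^{-s\tau}$.*

*(b) $\mathcal C=\mathcal P$ and $\tau>1/2$. The bound holds even if the factor path is observed.*

*(c) $\mathcal C=\mathcal P_c$, $\kappa>\max(\kappa_-,\kappa_+)$, and $\tau<\tau_0$ is sufficiently close to $\tau_0$. The bound holds for each factor law allowed in $\mathcal P_c$, even if the factor path is observed.*

**Theorem 4.2 (Power of the multiscale statistic).** *Let $\mathcal C$ be $\mathcal P$ or $\mathcal P_c$, let $0<\tau<\min(\kappa/2,\theta)$, and put*

$$\rho^2=\frac{\sqrt p}n+pn^{-2s\tau}.$$

*For any $\Delta_n\to\infty$, the test that rejects when $T_{\rm med}>\Delta_n^{1/2}\rho^2$ has size tending to zero over $\mathcal C$. Its power tends to one uniformly over the models in $\mathcal C$ with $\|\mu\|^2\ge\Delta_n\rho^2$.*

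**Theorem 4.3 (The range of dimensions).** *Let $\mathcal C$ be $\mathcal P$ or $\mathcal P_c$.*

*(i) If $\kappa_-<\kappa<\kappa_+$, then $\mathcal R_n(\Delta_n\sqrt p/n;\mathcal C)$ tends to zero when $\Delta_n\to\infty$ and to one when $\Delta_n\to0$.*

*(ii) If $\kappa<\kappa_-$ or $\kappa>\max(\kappa_-,\kappa_+)$, then $\mathcal R_n(n^\epsilon\sqrt p/n;\mathcal C)\to1$ for some $\epsilon>0$.*

*(iii) Suppose that $\mathcal C=\mathcal P$, or that $\mathcal C=\mathcal P_c$ and $\kappa\le2\theta$. Put*

$$a_*=\max\{\kappa/2-1,\ \kappa-s\min(\kappa,2\theta)\}.$$

*Then $\mathcal R_n(n^a;\mathcal C)$ tends to zero for $a>a_*$ and to one for $a<a_*$.*

## 5. Examples

Table 1 lists the intervals $(\kappa_-,\kappa_+)$.

**Table 1.** Growth exponents for which the rate $\sqrt p/n$ is attained for medians.

| Factors | $\kappa_+$ | $\beta=1/2$ | $\beta=1$ | $\beta=2$ |
|---|---|---|---|---|
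| Possibly discrete, any $r$ | $2\beta$ | empty | $(2/3,\,2)$ | $(2/5,\,4)$ |
| Continuous, $r=1$ | $6\beta+4$ | $(1,\,7)$ | $(2/3,\,10)$ | $(2/5,\,16)$ |
| Continuous, $r=2$ | $4\beta+2$ | $(1,\,4)$ | $(2/3,\,6)$ | $(2/5,\,10)$ |
| Continuous, $r=3$ | $3\beta+1$ | $(1,\,5/2)$ | $(2/3,\,4)$ | $(2/5,\,7)$ |

For Lipschitz densities, no median test extends the WHF rate beyond $\kappa=2$ over $\mathcal P$. For continuous factors the limit decreases to 2 as $r$ increases. The part $\kappa<2/3$ of the WHF range is lost in both classes.

The guarantee for the max test can fail as well. If $\kappa<1/s$, take $\kappa/2<\tau<1/(2s)$ in Theorem 4.1(a). Then two coordinates with $\sqrt n|\mu_i|$ growing like a power of $n$ cannot be detected.

The exponents have a simple interpretation. By (4), the error distributions must be resolved near zero on the scale $h=n^{-\tau_0}$. The residual at date $t$ is blurred by about $p^{-1/2}+\|f_t\|n^{-1/2}$. The first term gives $\kappa_-$. For continuous factors and $h<n^{-1/2}$, the second term leaves about $n(\sqrt n\,h)^r$ usable dates. A correction on the scale $h$ has variance of order $h$ per date, so it needs at least $\max(1,nh)$ dates. The requirement of one date gives $\theta=3/2$ for $r=1$, and the requirement of $nh$ dates gives $\theta=r/(2r-2)$ for $r\ge2$.

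## 6. Conclusion

For median location under Assumptions 4.1 and 4.2, the WHF detection rate is available only in a bounded range of growth exponents. The range depends on the smoothness of the errors and, for continuous factors, on the number of factors.

We have not decided whether the rate is attained exactly at the endpoints, or found the minimax exponent over $\mathcal P_c$ for $\kappa>\max(\kappa_+,2\theta)$. The lower bounds extend to larger classes that allow infinite variance or cross-sectional dependence, but our upper bound does not cover them. The test takes $r$, $\beta$ and $\kappa$ as given and uses many sample splits. Its purpose is to show that the limits are sharp.

## Appendix A. Intermediate results and proofs

All statements are for large $n$. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$. We write $\phi,\Phi$ for the standard normal density and distribution function.

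### A.1. Oscillating densities

Let $\omega=n^\tau$ and $\eta=\omega^{-\beta}$. Let $w$ be one of the odd functions

$$w_1(x)=\sin\omega x,\qquad w_2(x)=\frac1\omega\int_\omega^{2\omega}\sin\xi x\,d\xi.$$

For $|m|\le1$ and $|a|\le\eta$ define the density

$$q_{m,a}(x)=c_{m,a}^{-1}\,\phi(x-m)\{1+a\,w(x)\}.$$

The Gaussian characteristic function gives $|c_{m,a}-1|\le e^{-\omega^2/2}$. The mirror image of $q_{m,a}$ is $q_{-m,-a}$.

**Lemma A.1 (Moving the median).** *There is a positive $m\asymp\omega^{-s}$ such that $q_{m,-\eta}$ has median zero and $q_{m,\eta}$ has median $\mu_*\asymp\omega^{-s}$. When centered at their medians, these densities and their mirror images satisfy Assumption 4.2.*

*Proof.* Two integrations by parts on each half-line give, uniformly in $|m|\le1$,

$$\int\operatorname{sign}(x)\phi(x-m)\sin\xi x\,dx=2\phi(m)/\xi+O(\xi^{-2}).$$

Hence $\Lambda(m)=\int\operatorname{sign}(x)\phi(x-m)w(x)\,dx$ is positive and of order $1/\omega$. The continuous function $2\Phi(m)-1-\eta\Lambda(m)$ is negative at 0 and positive at 1. Any root satisfies $m\asymp\eta/\omega=\omega^{-s}$ and makes the median of $q_{m,-\eta}$ zero.

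For this $m$, we have $\int\operatorname{sign}(x)q_{m,\eta}(x)\,dx=2\eta\Lambda(m)/c_{m,\eta}\asymp\omega^{-s}$. Since $q_{m,\eta}\asymp1$ on $[0,1]$, its median has this order. The Hölder bound follows from $\|w^{(j)}\|_\infty\le(2\omega)^j$ and $\eta=\omega^{-\beta}$. The other conditions follow because $q_{m,\pm\eta}(x)/\phi(x-m)\to1$ uniformly. ∎

**Lemma A.2 (Shifting by half a period).** *Let $w=w_1$ and $\omega^2/N\ge n^c$. Observe $y_j=x_jZ+e_j$ for $j\le N$. Here $x_j\in\{-1,1\}$ are fixed, $Z\sim\mathcal N(0,1/N)$, and $e_j\sim q_{m_j,a_j}$, all independent. Replacing every $a_j$ by $-a_j$ changes the law of $y$ by a negligible amount in total variation.*

*Proof.* Let $\mathbb P_\circ$ be the model with all $a_j=0$. Up to a factor negligibly different from one, the density of $y$ relative to $\mathbb P_\circ$ is $\mathbb E_\circ\{F_y(Z)\mid y\}$, where

$$F_y(z)=\prod_{j}\{1+a_j\sin\omega(y_j-x_jz)\}.$$

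This function is nonnegative and has period $2\pi/\omega$. Changing all signs replaces it by $F_y(z+\pi/\omega)$.

Under $\mathbb P_\circ$, the law of $Z$ given $y$ is normal with variance $1/(2N)$. By Poisson summation, its density modulo $2\pi/\omega$, relative to the uniform law, differs from one by at most $2\sum_{k\ge1}e^{-k^2\omega^2/(4N)}$. Both conditional expectations therefore equal the average of $F_y$ over a period, with a negligible relative error that is uniform in $y$. ∎

### A.2. A Hellinger bound for an arbitrary design

Let $\xi_1,\dots,\xi_{2n}$ be independent and uniform on $\{\omega\le|\xi|\le2\omega\}$. For $A\subset\{1,\dots,2n\}$, let $\xi_A$ have entries $\xi_j$ on $A$ and zero elsewhere.

**Lemma A.3 (Hiding a localized oscillation).** *Let $w=w_2$ and $\tau>\max\{1/2,1/(2\beta+1)\}$, and take $m$ from Lemma A.1. Let $X$ be a $2n\times r$ matrix with $X^\top\mathbf 1=0$ and $\varsigma\|X\|\le1$. Let $y=Xu+e$, where $u\sim\mathcal N(0,\varsigma^2I_r)$ is independent of $e$. Given a fair sign $\sigma$, the entries of $e$ are independent, with density $q_{\sigma m,-\sigma\eta}$ under $Q_0$ and $q_{\sigma m,\sigma\eta}$ under $Q_1$. Up to a negligible term, the squared Hellinger distance between the two laws of $y$ is at most*

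$$Cnm^2(\log n)^2\,\Xi,\qquad \Xi=\sum_{|A|\ \mathrm{odd}}\Big(\frac{2\eta^2}\omega\Big)^{|A|}\mathbb E\exp\Big(-\frac{\varsigma^2}4\|X^\top\xi_A\|^2\Big).$$

*Proof.* The conditions on $\tau$ give $\sqrt n\,m\log n\to0$ and $\lambda:=4n\eta^2/\omega\to0$. Let $\mathbb P_\circ$ be the model with $e\sim\mathcal N(0,I)$. Define $H_+$ and $H_-$ by

$$H_+\pm H_-=\mathbb E_\circ\Big[\prod_j\{1\pm\eta w(e_j)\}\,\Big|\,y\Big].$$

These are the parts that are even and odd in $\eta$, and $|H_-|\le H_+$.

Because $X^\top\mathbf 1=0$, the variable $G=m\mathbf 1^\top e=m\mathbf 1^\top y$ is a function of $y$. Up to normalizing factors negligibly different from one, the two densities relative to $\mathbb P_\circ$ are therefore

$$e^{-nm^2}(H_+\cosh G\mp H_-\sinh G).$$

We have $(\sqrt{a+b}-\sqrt{a-b})^2\le2b^2/a$ for $|b|\le a$. It thus suffices to bound

$$\mathbb E_\circ\Big[\frac{\sinh^2G}{\cosh G}\,\frac{H_-^2}{H_+}\Big].\tag{5}$$

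We first remove the denominator. Put $V=\sum_jw(e_j)^2$. Since $|w(x)|\le\min\{1,2/(\omega|x|)\}$, we have $\mathbb E_\circ V\le Cn/\omega$. The arithmetic–geometric mean inequality gives

$$H_+\ge\mathbb E_\circ\Big[\prod_j\{1-\eta^2w(e_j)^2\}^{1/2}\,\Big|\,y\Big]\ge\mathbb E_\circ(e^{-\eta^2V}\mid y).$$

Thus $H_+<1/2$ forces $\mathbb P_\circ(\eta^2V>1/4\mid y)\ge1/4$. By Markov's inequality and $e^x\le1+2x$ on $[0,1]$,

$$\mathbb P_\circ(H_+<1/2)\le4\exp\{2\mathbb E_\circ V-\eta^{-2}/4\}.$$

This is negligible because $\lambda\to0$. The probability that $|G|>m\sqrt n\log n$ is also negligible.

The integrand in (5) is at most $H_+\cosh G$. Moreover, $\mathbb E_\circ H_+^2\le e^{C\lambda}$ and $\mathbb E_\circ\cosh^4G\le C$. By Hölder's inequality, the two exceptional events contribute negligibly. Outside them, (5) is at most $Cnm^2(\log n)^2\,\mathbb E_\circ H_-^2$.

It remains to show that $\mathbb E_\circ H_-^2\le2\Xi$. Let $e,e'$ be independent draws from the $\mathbb P_\circ$-law of $e$ given $y$. Then

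$$\mathbb E_\circ H_-^2=\sum_{|A|,|A'|\ \mathrm{odd}}\eta^{|A|+|A'|}\,\mathbb E\prod_{j\in A}w(e_j)\prod_{j\in A'}w(e_j').$$

The conditional covariance of $e$ is $\Omega=I-(I+\varsigma^2XX^\top)^{-1}$. It satisfies $\varsigma^2XX^\top/2\preceq\Omega\preceq I/2$. Hence, for any vectors $a,a'$,

$$\begin{aligned}\mathbb Ee^{\mathrm ia^\top e-\mathrm ia'^\top e'}&=\exp\{-\tfrac12(a-a')^\top(I-\Omega)(a-a')-\tfrac12a^\top\Omega a-\tfrac12a'^\top\Omega a'\}\\&\le\exp\{-\tfrac14\|a-a'\|^2-\tfrac14\varsigma^2\|X^\top a\|^2\}.\end{aligned}$$

Insert $w(x)=\mathbb E\{-\mathrm i\operatorname{sign}(\xi_1)e^{\mathrm i\xi_1x}\}$ for the unprimed factors and its conjugate for the primed ones. Apply the last bound with $a=\xi_A$ and $a'=\xi'_{A'}$, where $\xi'$ is an independent copy of $\xi$.

Extend the sum to all $A'$ and integrate over $\xi'$. The result factors over $j$. An index $j\in A$ contributes at most $e^{-\omega^2/4}+\eta\sqrt\pi/\omega\le2\eta/\omega$. The other indices together contribute at most $(1+\eta e^{-\omega^2/4})^{2n}\le2$. Multiplying by $\eta^{|A|}$ and summing over $A$ proves the claim. ∎

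### A.3. Linear estimates of the common component

In Sections A.3, A.4 and A.6 the conditions of Theorem 4.2 are in force, and probability statements are uniform over the class. Since $\tau<\min(\kappa/2,\theta)$, the constant $\gamma$ of Section 3 exists. We use (1) for $\mathcal P$ and (2) for $\mathcal P_c$. Call a square matrix *regular* if its singular values lie in $[c,C]$.

Fix one evaluation of $S$. Let $\mathcal G$ be generated by the factor path, the random coordinate sets, the errors in the coordinates $J_0$, and all errors at dates outside the intervals of this evaluation. Its argument $x$ is $\mathcal G$-measurable, with $\|x\|\le\varpi$. Let $\mathcal G_1$ also contain the errors in $T_l\times J_l$ for $l\le2L$. Put $\varrho=(\log n)^2/\sqrt{np}$.

**Lemma A.4 (Independent, nearly unbiased estimates).** *The following hold with probability tending to one.*

*(i) There is a regular matrix $O$ with $\operatorname{av}_{j\le p}\|v_j-O^\top b_j\|^2=O_{\mathbb P}(1/n)$.*

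*(ii) There is a map $d(x)=\operatorname{av}_{t\in T_*}f_t+H_*^\top x$, common to all evaluations, with $H_*$ regular and $\|d(x)\|\le C\varpi$, such that*

$$\widehat b_i^{\,l}=H_lb_i+\alpha_i^l,\qquad \widehat f_t^{\,l}=\check f_t^{\,l}+\zeta_t^l,\qquad \|H_l^\top\check f_t^{\,l}-\{f_t-d(x)\}\|\le\varrho$$

*for $i\in I$, $t\in E$ and $1\le l\le2L$. Here $H_l$ is regular, and $H_l,\check f_t^{\,l}$ are $\mathcal G_1$-measurable.*

*(iii) Given $\mathcal G_1$, all these $\alpha_i^l$, $\zeta_t^l$ and $\varepsilon_{ti}$ are mutually independent. The first two are centered, with $\mathbb E\|\alpha_i^l\|^2\le C/n$ and $\mathbb E\|\zeta_t^l\|^2\le C/p'$.*

*Proof.* Write $e_{ti}=\varepsilon_{ti}-\mathbb E\varepsilon_{ti}$. Mixing and the moment bounds imply that the sample means and fixed-lag sample autocovariances of $f$ on each interval have errors $O_{\mathbb P}(n^{-1/2})$. Also $\max_t\|f_t\|\le\log n$ with probability tending to one. The singular value condition and the Cauchy–Schwarz inequality give $\Sigma_f(0)\succeq cI$.

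For $k\ge1$, the products $e_{t+k,i}e_{tj}$ are centered, have bounded variance, and are uncorrelated over $t$. The same holds for products of a factor with a centered error. Thus

$$\|\widehat\Gamma(k)-B\Sigma_f(k)B^\top\|_F=O_{\mathbb P}(p/\sqrt n).$$

The population Lam–Yao matrix has the same range as $B$, and its nonzero eigenvalues are of order $p^2$. The Davis–Kahan theorem gives (i).

By (i) and random sampling, $G_l=\operatorname{av}_{j\in J_l}v_jb_j^\top=O^\top B^\top B/p+o_{\mathbb P}(1)$ is regular, and $\operatorname{av}_{j\in J_l}\|v_j\|^2\le C$. Outside $T_0$, the vector $z_t$ is a constant plus $G_0f_t$ plus noise with conditional second moment at most $C/p'$. Therefore $\operatorname{av}_{t\in T_l}\|z_t-\bar z_l\|^2\le C$, and

$$H_l=\operatorname*{av}_{t\in T_l}(z_t-\bar z_l)f_t^\top=G_0\Sigma_f(0)+o_{\mathbb P}(1)$$

is regular. This includes $l=*$.

Set $\alpha_i^l=\operatorname{av}_{t\in T_l}(z_t-\bar z_l)e_{ti}$. Conditional variance calculations give

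$$\widehat M_l=G_lH_l^\top+O_{\mathbb P}\{(np')^{-1/2}\}$$

and

$$\operatorname*{av}_{j\in J_l}v_j\{Y_{tj}-Y_j^*(x)\}=G_l\{f_t-d(x)\}+\operatorname*{av}_{j\in J_l}v_je_{tj}+O_{\mathbb P}\{(np')^{-1/2}\}.$$

The last remainder is $-\operatorname{av}_{j\in J_l}v_j(\operatorname{av}_{t'\in T_*}e_{t'j}+x^\top\alpha_j^*)$. It is $\mathcal G$-measurable and does not depend on $t$, and its bound is uniform in $\|x\|\le1$. Taking $\zeta_t^l=\widehat M_l^{-1}\operatorname{av}_{j\in J_l}v_je_{tj}$ gives (ii). The variables in (iii) use disjoint sets of errors, none of which belongs to $\mathcal G_1$, and their variance bounds follow from the bounds on $z_t$ and $v_j$. ∎

### A.4. Expansion of the multiscale signs

Put $\Psi_i(y)=\mathbb E\operatorname{sign}(y+\varepsilon_{ti})$. Then $\Psi_i(0)=0$ and $\Psi_i'(y)=2g_i(-y)$. Let $\Psi(x)$ be the vector with entries $\Psi_i\{\mu_i+b_i^\top d(x)\}$, $i\in I$.

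**Lemma A.5 (Feasible–oracle replacement).** *We have $S(x)=\Psi(x)+N+R$, where*

$$\|R\|=O_{\mathbb P}(\rho),\qquad\|N\|=O_{\mathbb P}(\sqrt{p/n}),\qquad u^\top N=O_{\mathbb P}(\|u\|/\sqrt n)$$

*for every $\mathcal G$-measurable vector $u$.*

*Proof.* Write $d=d(x)$, $\mu_i'=\mu_i+b_i^\top d$ and $\chi_{ti}=b_i^\top(f_t-d)$. Put

$$\sigma_t=\|f_t-d\|/\sqrt n+1/\sqrt{p'}.$$

*Step 1: the pilot.* By Lemma A.4, given $\mathcal G_1$, the $\widehat\chi_{ti}^{\,l}$ are independent over $l$ and have mean squared error at most $C\sigma_t^2$. Their median is farther than $n^\gamma\sigma_t$ from $\chi_{ti}$ with probability at most $2^L(Cn^{-2\gamma})^{L/2}$. Since $\gamma L>1+\kappa$, with probability tending to one

$$|\widetilde\chi_{ti}-\chi_{ti}|\le n^\gamma\sigma_t\qquad(t\in E,\ i\in I).\tag{6}$$

*Step 2: the selected dates.* We claim that, with probability tending to one,

$$\max_{t\in E_k}\sigma_t\le n^{-2\gamma}h_k,\qquad\operatorname*{av}_{t\in E_k}\|f_t-d\|\le C,\qquad|E_k|\ge cnh_{k-1},\tag{7}$$

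where $h_{-1}=1$. Note that $1/\sqrt{p'}\le n^{-3\gamma}h_k=\delta_k/\sqrt n$. If $\delta_k\ge1$, the claim follows from $\max_t\|f_t\|\le\log n$ and $\operatorname{av}_{t\in E}\|f_t\|^2\le C$.

Suppose that $\delta_k<1$, so that (2) and Assumption 4.3 apply. The first inequality in (2) gives $n^{1-\gamma}\delta_k^r\ge nh_{k-1}$, and the second gives $n^{1-\gamma}\delta_k^r\ge1$. Cut $E$ into $|E_k|$ stretches, each of length at least $cn^\gamma\delta_k^{-r}$. Take a $\delta_k$-net of the ball of radius $1/(2K)$, with at most $Cn$ points.

At any date, $f_t$ lies within $\delta_k$ of a given net point with probability at least $c\delta_k^r$. Using dates $\lceil(\log n)^2\rceil$ apart and the definition of strong mixing, a whole stretch misses this neighborhood with probability at most

$$\exp\{-cn^\gamma/(\log n)^2\}+nK\exp\{-(\log n)^2/K\}.$$

A union bound shows that at least $|E_k|$ dates satisfy $\|f_t-d\|\le2\delta_k$, whatever the value of $d$ in the ball.

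Since $\max_{i\in I}|b_i^\top u|\asymp\|u\|$, (6) gives

$$c\|f_t-d\|-\delta_k\le\max_{i\in I}|\widetilde\chi_{ti}|\le C\|f_t-d\|+\delta_k.$$

Every selected date therefore has $\|f_t-d\|\le C\delta_k$. This proves (7).

*Step 3: the mean.* From now on, condition on $\mathcal G_1$ and on the estimates with $l>L$, and work on the events above. This fixes $\widetilde\chi$ and the sets $E_k$. Write $\|\cdot\|_{L^2}$ for the conditional norm.

Let $\Psi_{i,h}(y)=\mathbb E\psi_h(y+\varepsilon_{ti})$. The kernel conditions and Assumption 4.2 give

$$\|\Psi_{i,h}-\Psi_i\|_\infty\le Ch^s,\qquad\|\Psi_{i,h}^{(j)}\|_\infty\le Ch^{1-j}\quad(1\le j\le L+1).$$

Consider any pair $(t,h)$ appearing in (3), and put $U_l=\widetilde\chi_{ti}-\widehat\chi_{ti}^{\,l}$ and $\Delta=\chi_{ti}-\widetilde\chi_{ti}$. By (6) and (7), $|\Delta|\le n^{-\gamma}h$ and $\|U_l\|_{L^2}\le h$. Integrating out $\varepsilon_{ti}$ gives

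$$\mathbb E\{W_{ti}(h)\mid\alpha,\zeta\}=F(U):=\sum_{j=0}^L\frac1{j!}\Psi_{i,h}^{(j)}(\mu_i'+\Delta)\,U_1\cdots U_j.$$

Suppose that the pairs $(V_l,V_l')$ are independent over $l$, and that all their entries have $L^2$ norm at most $h$. Telescoping each product gives

$$\|F(V)-F(V')\|_{L^2}\le C\max_l\|V_l-V_l'\|_{L^2}.\tag{8}$$

By multilinearity and independence, $\mathbb EF(U)=F(\mathbb EU)$. Lemma A.4 gives $\mathbb EU_l=-\Delta+O(\varrho)$. Taylor's theorem gives

$$F(-\Delta,\dots,-\Delta)=\Psi_{i,h}(\mu_i')+O(n^{-\gamma L}).$$

By (8), $\mathbb EW_{ti}(h)=\Psi_{i,h}(\mu_i')+O(\varrho)$. The leading term does not depend on $t$, so the expectation of (3) telescopes:

$$\mathbb ES_i=\Psi_i(\mu_i')+O(n^{-s\tau}+\varrho).\tag{9}$$

*Step 4: the fluctuations.* Write $S_i-\mathbb ES_i=N_i'+N_i''+R_i'$, where

$$N_i'=S_i-\mathbb E(S_i\mid\alpha,\zeta),\qquad N_i''=\mathbb E(S_i\mid\alpha)-\mathbb ES_i,\qquad R_i'=\mathbb E(S_i\mid\alpha,\zeta)-\mathbb E(S_i\mid\alpha).$$

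Given $\varepsilon_{ti}$, the second moment of $W_{ti}(h)$ is bounded, since $\|\psi_h^{(j)}\|_\infty\le Ch^{-j}$. The difference $W_{ti}(h_k)-W_{ti}(h_{k-1})$ vanishes unless $|Y_{ti}-\widetilde\chi_{ti}|\le h_{k-1}$. Its second moment is therefore at most $Ch_{k-1}$. Given $(\alpha,\zeta)$, terms with different $(t,i)$ are independent. By (7), $\mathbb EN_i'^2\le C/n$.

Next, $\mathbb E\{F(U)\mid\alpha\}=F\{\mathbb E(U\mid\alpha)\}$ and $\mathbb E(U_l\mid\alpha)-\mathbb EU_l=-\alpha_i^{l\top}\check f_t^{\,l}$. Thus (7) and (8) give $\mathbb EN_i''^2\le C/n$. The variable $N_i''$ depends only on $(\alpha_i^l)_l$. Consequently the $N_i=N_i'+N_i''$ are centered and uncorrelated, with variances at most $C/n$. This proves the claims on $N$.

Finally, $U_l-\mathbb E(U_l\mid\alpha)=-\widehat b_i^{\,l\top}\zeta_t^l$ has $L^2$ norm at most $C/\sqrt{p'}$. Given $\alpha$, the contributions of different dates to $R_i'$ are independent and centered. By (7), (8) and $\tau<\kappa/2$,

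$$\mathbb E\|R'\|^2\le\frac{Cp}{p'\min_k|E_k|}\le Cn^{\tau-1}\log n\le C\sqrt p/n.$$

Add the bias in (9) to $R'$ to obtain $R$. Since $p\varrho^2\le\sqrt p/n$, we have $\mathbb E\|R\|^2\le C\rho^2$. ∎

### A.5. Proof of Theorem 4.1

It suffices to give two priors, supported with probability tending to one on the null and on the alternative, whose mixture laws have total variation distance tending to zero.

Group the coordinates into pairs. Give both members of pair $k$ the base loading $b_k^0$, which runs cyclically through the standard basis of $\mathbb R^r$. A leftover coordinate gets a basis vector as loading, zero location and standard normal errors.

Say that a pair has *type* $(m,a)$ if $\mu_i+\varepsilon_{ti}$ has density $q_{m,a}$ in its first coordinate and $q_{-m,-a}$ in its second. Its medians are then opposite. Its loadings will always be equal, so $B^\top\mu=0$. With $m$ from Lemma A.1, types $\pm(m,-\eta)$ have zero medians. Giving every pair a type $\pm(m,\eta)$ yields $\|\mu\|^2\asymp pn^{-2s\tau}$.

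*Part (a).* Use $w_1$ and the base loadings. Let the factors be independent stationary Gaussian AR(1) processes with coefficient $1/2$ and unit innovation variance. The covariance matrix of the path is at least $(4/9)I$. Hence we may write $f_t=f_t'+Z_t\mathbf 1_r$, where the $Z_t$ are independent $\mathcal N(0,1/p)$ variables, independent of $f'$.

Give every pair type $(m,-\eta)$ under the null and $(m,\eta)$ under the alternative. Reveal $f'$. The vectors $Y_t-Bf_t'$ are independent, and each has the form in Lemma A.2 with $N=p$. The total variation distance is at most $n$ times a negligible quantity. For the sparse assertion, use these types for one pair only, and type $(0,0)$ for the others.

*Part (b).* Use $w_1$ and the same types as in (a). Let the factors be independent stationary Markov chains on $\{-1,1\}$ with switching probability $1/4$, and reveal them. Add an independent $Z_k\sim\mathcal N(0,1/(2n))$ to the first entry of $b_k^0$. The loadings satisfy Assumption 4.1 with probability tending to one.

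Given the path, the pairs are independent. After subtracting $b_k^{0\top}f_t$, each has the form in Lemma A.2 with $N=2n$. Summing over pairs proves (b).

*Part (c).* The condition on $\kappa$ is equivalent to $\tau_0>\max\{\theta,1/(2\beta+1)\}$. Take $\tau<\tau_0$ satisfying the same inequality.

Use $w_2$ and any admissible factor law, and reveal the path. Give pair $k$ the loading $b_k^0+u_k$, where the $u_k$ are independent $\mathcal N(0,\varsigma^2I_r)$ and $\varsigma^{-2}=4n\mathbb E\|f_1\|^2$. Again Assumption 4.1 holds with probability tending to one. Draw independent fair signs $\sigma_k$. Pair $k$ has type $\sigma_k(m,-\eta)$ under the null and $\sigma_k(m,\eta)$ under the alternative.

Subtract $b_k^{0\top}f_t$ and change the sign of the second coordinate. The pair then has the form in Lemma A.3, where $X$ has rows $f_t^\top$ and $-f_t^\top$ for $t\le n$. Thus $X^\top\mathbf 1=0$, and $\varsigma\|X\|\le1$ with probability tending to one. Given the path, the pairs are independent. By subadditivity of the squared Hellinger distance, it suffices to prove

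$$pnm^2(\log n)^2\,\Xi\to0\quad\text{in probability}.\tag{10}$$

Put $\delta=\sqrt n/\omega$, and recall that $\lambda=4n\eta^2/\omega\to0$. If $|A|$ is odd, some date $t$ contributes exactly one of its two rows to $A$. The coefficient of $f_t$ in $X^\top\xi_A$ then has absolute value at least $\omega$. Integrating over $f_t$ first and using Assumption 4.3,

$$\mathbb E\exp(-\varsigma^2\|X^\top\xi_A\|^2/4)\le C(\varsigma\omega)^{-r}\le C\delta^r.$$

There are at most $(2n)^j/j!$ sets of size $j$. Hence $\mathbb E\Xi\le C\delta^r\lambda$, and the terms with $|A|\ge3$ have total expectation at most $C\delta^r\lambda^3$. Also

$$pnm^2\lambda\asymp pn^2\omega^{1-4s}=n^{4s(\tau_0-\tau)+o(1)}\,\omega.$$

If $r\ge2$, the expectation in (10) is at most

$$n^{4s(\tau_0-\tau)+r/2-(r-1)\tau+o(1)}.$$

Since $\tau_0>r/(2r-2)$, this tends to zero for $\tau$ close to $\tau_0$.

If $r=1$, then $\tau>3/2$ gives

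$$\mathbb P\big(\min_t|f_t|\le\delta\log n\big)\le Cn\delta\log n\to0.$$

Outside this event, the terms with $|A|=1$ carry a factor $\exp\{-c(\log n)^2\}$ and are negligible. For the other terms, $\omega\delta\lambda^2\le C\sqrt n\,(n/\omega)^2\le Cn^{-1/2}$. Their contribution to (10) has expectation at most $n^{4s(\tau_0-\tau)-1/2+o(1)}$, which tends to zero for $\tau$ close to $\tau_0$. ∎

### A.6. Proof of Theorem 4.2

The last two evaluations use disjoint dates and the same $\widehat x$. Each is therefore measurable with respect to the field $\mathcal G$ of the other. Lemma A.5 gives $N^{(1)\top}N^{(2)}=O_{\mathbb P}(\sqrt p/n)$, and both $N^{(1)\top}R^{(2)}$ and $N^{(2)\top}R^{(1)}$ are $O_{\mathbb P}(\rho/\sqrt n)$. Since $n^{-1/2}\le\rho$,

$$T_{\rm med}=\|\Psi(\widehat x)\|^2+O_{\mathbb P}\{\rho\|\Psi(\widehat x)\|+\rho^2\}.\tag{11}$$

*Size.* Let $\mu=0$. Put $\beta'=\min(\beta,1)$ and $\bar\rho=\rho/\sqrt p$, so that $n^{-s\tau}\le\bar\rho\le2\varpi^2$. The solution $x_0$ of $d(x_0)=0$ is $O_{\mathbb P}(n^{-1/2})$. It lies in the ball of radius $\varpi$ with probability tending to one.

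Let $D(x)=p^{-1}\sum_{i\in I}v_i\Psi_i\{b_i^\top d(x)\}$. By Lemma A.5, every evaluation satisfies $\widehat D(x)=D(x)+O_{\mathbb P}(\bar\rho)$. We have $D(x_0)=0$, and $D'$ is $\beta'$-Hölder with a bounded constant. By Lemma A.4 and $g_i(0)\ge1/K$, the matrix

$$D'(x_0)=\frac2p\sum_{i\in I}g_i(0)\,v_ib_i^\top H_*^\top$$

is regular. It follows that $\widehat{\mathcal J}=D'(x_0)+O_{\mathbb P}(\varpi^{\beta'})$.

Projection onto the ball does not increase the distance to $x_0$. One iteration thus takes $x$ to a point $x^+$ with

$$\|x^+-x_0\|\le O_{\mathbb P}(\varpi^{\beta'})\|x-x_0\|+O_{\mathbb P}(\bar\rho).$$

After $k_1$ iterations, $\|\widehat x-x_0\|=O_{\mathbb P}(\bar\rho)$, and so $\|\Psi(\widehat x)\|=O_{\mathbb P}(\rho)$. By (11), $T_{\rm med}=O_{\mathbb P}(\rho^2)$.

*Power.* The function $\Psi_i$ is monotone, and $g_i\ge c$ on a fixed neighborhood of zero. Hence $|\Psi_i(y)|\ge c|y|$ for $|y|\le K+1$.

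The set $I^c$ is a random fraction $O(1/\log n)$ of the coordinates. By Markov's inequality, $\|\mu_{I^c}\|^2\le\|\mu\|^2/4$ with probability tending to one. Bounded loadings give $\|(Bd)_{I^c}\|^2\le\|Bd\|^2/4$ for all $d$. Using $B^\top\mu=0$,

$$\|(\mu+Bd)_I\|^2\ge\|\mu\|^2+\|Bd\|^2-2\|\mu_{I^c}\|^2-2\|(Bd)_{I^c}\|^2\ge\|\mu\|^2/2.$$

Thus $\|\Psi(\widehat x)\|^2\ge c\Delta_n\rho^2$, whatever the value of $\widehat x$ in the ball. Equation (11) completes the proof. ∎

### A.7. Proof of Theorem 4.3

We first record the classical lower bound. Use the base loadings and Gaussian factors of Section A.5, and reveal the path. Compare type $(0,0)$ with independent random types $\pm(m',0)$. The chi-squared divergence is

$$\cosh(2nm'^2)^{\lfloor p/2\rfloor}-1\le\exp(pn^2m'^4)-1.$$

Hence $\mathcal R_n(a_n;\mathcal C)\to1$ whenever $a_n=o(\sqrt p/n)$.

Now $\tau_0<\kappa/2$ is equivalent to $\kappa>\kappa_-$, and $\tau_0<\theta$ is equivalent to $\kappa<\kappa_+$. For (i), choose $\tau_0<\tau<\min(\kappa/2,\theta)$ and apply Theorem 4.2, (4) and the classical bound.

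For (ii), choose $\tau$ slightly below $\tau_0$ and use (4). If $\kappa<\kappa_-$, Theorem 4.1(a) applies to both classes because $\mathcal P_c\subset\mathcal P$. If $\kappa>\max(\kappa_-,\kappa_+)$, use part (b) for $\mathcal P$ and part (c) for $\mathcal P_c$.

For (iii), let $\tau$ approach $\min(\kappa/2,\theta)$ from below in Theorem 4.2 and from above in Theorem 4.1(a) or (b), and combine these with the classical bound. ∎

## References

Arellano, M., Higgins, A., Weidner, M., 2026. Quantile methods in large panels with fixed effects. arXiv:2610.38665.

Bai, Z., Saranadasa, H., 1996. Effect of high dimension: by an example of a two sample problem. *Statistica Sinica* 6, 311–329.

Baraud, Y., 2002. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8, 577–606.

Carroll, R.J., Hall, P., 1988. Optimal rates of convergence for deconvolving a density. *Journal of the American Statistical Association* 83, 1184–1186.

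Chen, L., Dolado, J.J., Gonzalo, J., 2021. Quantile factor models. *Econometrica* 89, 875–910.

Chen, S.X., Qin, Y.-L., 2010. A two-sample test for high-dimensional data with applications to gene-set testing. *Annals of Statistics* 38, 808–835.

Chiang, H.D., Wu, W.B., 2026. Bias correction and inference for panel quantile regression. arXiv:2610.36443.

Dattner, I., Reiß, M., Trabs, M., 2016. Adaptive quantile estimation in deconvolution with unknown error distribution. *Bernoulli* 22, 143–192.

Fan, J., 1991. On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics* 19, 1257–1272.

Fan, J., Ke, Y., Sun, Q., Zhou, W.-X., 2019. FarmTest: factor-adjusted robust multiple testing with approximate false discovery control. *Journal of the American Statistical Association* 114, 1880–1893.

Galvao, A.F., Gu, J., Volgushev, S., 2020. On the unbiased asymptotic normality of quantile regression with fixed effects. *Journal of Econometrics* 218, 178–215.

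Graham, B.S., Powell, J.L., 2012. Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. *Econometrica* 80, 2105–2152.

Koltchinskii, V., Li, M., 2023. Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Lam, C., Yao, Q., 2012. Factor modeling for high-dimensional time series: inference for the number of factors. *Annals of Statistics* 40, 694–726.

Liu, X., 2026. Approximate quantile factor models. arXiv:2610.33461.

Micciancio, D., Regev, O., 2007. Worst-case to average-case reductions based on Gaussian measures. *SIAM Journal on Computing* 37, 267–302.

Neyman, J., Scott, E.L., 1948. Consistent estimates based on partially consistent observations. *Econometrica* 16, 1–32.

Robins, J., Tchetgen Tchetgen, E., Li, L., van der Vaart, A., 2009. Semiparametric minimax rates. *Electronic Journal of Statistics* 3, 1305–1321.

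Wang, J., Huang, X., Feng, L., 2026. Factor-adjusted location tests for high-dimensional time series. arXiv:2608.08483.

Wang, L., Peng, B., Li, R., 2015. A high-dimensional nonparametric multivariate test for mean vector. *Journal of the American Statistical Association* 110, 1658–1669.

Zhao, P., Feng, L., Wang, X., 2026. Cauchy-combined Hettmansperger–Randles location tests in high dimensions. arXiv:2610.04251.
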